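# A dichotomy for shortest strong connectors via matroid intersection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a digraph and a set of additional arcs with nonnegative weights, the shortest strong connector problem asks for a cheapest subset of the additional arcs that makes the digraph strongly connected. The problem is NP-hard. Schrijver showed that it is tractable if every source component reaches every sink component. This case contains the shortest bibranching problem, which Takazawa reduced to valuated matroid intersection.

We determine how far this tractability extends. Let $\beta$ be the largest number such that some $\beta$ source components reach none of some $\beta$ sink components. We solve the problem on $n$ vertices in $n^{O(\beta+1)}$ time, by reducing it to that many instances of valuated matroid intersection. In particular, it is polynomially solvable for any fixed number of source components and arbitrarily many sink components. Conversely, it is NP-hard for every hereditary class of source–sink reachability patterns on which $\beta$ is unbounded.

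We also give a randomized algorithm that runs in $(\nu+1)^{O(\nu)}(nW)^{O(1)}$ time for integer weights at most $W$. Here $\nu$ is the maximum number of disjoint source–sink pairs joined by no path, which is at most the number of source components.

**Keywords:** Strong connectivity augmentation, Bibranching, Matroid intersection, Complexity dichotomy, Fixed-parameter tractability

## 1 Introduction

Let $D=(V,A)$ be a digraph with $n$ vertices, and let $E$ be a set of further arcs on $V$, called *links*. A set $F\subseteq E$ is a *strong connector* if $(V,A\cup F)$ is strongly connected. We study the following problem, also known as weighted strong connectivity augmentation.

**The shortest strong connector problem**

*Instance:* a digraph $D$, a link set $E$ that is a strong connector, and weights $w\in\mathbf R_+^E$.

*Objective:* find a strong connector $F\subseteq E$ minimizing $w(F)$.

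A *source* of $D$ is a strong component entered by no arc of $A$, and a *sink* is one left by no arc of $A$. Eswaran and Tarjan [3] proved that the problem is NP-hard. Schrijver [11] showed that it is polynomially solvable if $D$ is *source–sink connected*, that is, if every source reaches every sink (see also [13, Chapter 57]). Two special cases are well known.

**Arborescence.** If $A$ consists of the arcs from all other vertices to a vertex $r$, the minimal strong connectors are the $r$-arborescences in $E$. This case was solved by Edmonds [2], among others.

**Bibranching.** For a partition $\{L,R\}$ of $V$, an *$L$-$R$ bibranching* is an arc set in which every vertex of $L$ has a path to $R$ and every vertex of $R$ has a path from $L$. These are the strong connectors when $A$ consists of all arcs from $R$ to $L$. Keijsper and Pendavingh [7] gave a combinatorial algorithm for this case.

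Schrijver's result rests on the integrality of the cut relaxation. Takazawa [15] proposed a second explanation for bibranchings, by reducing them to the valuated matroid intersection problem of Murota [10]. We ask which reachability relations between sources and sinks make the problem tractable, and whether either explanation covers all of them.

Integrality already fails with two sources. Let $V=\{r,s,a,b\}$, $A=\{ra,sa,sb\}$ and $E=\{ab,ar,br,bs,rs\}$, with unit weights. A strong connector must leave each of
$$\{a\},\quad \{s,a,b\},\quad \{b\},\quad \{r,a,b\},\quad \{r,a\}.$$
Every link leaves exactly two of these sets, so three links are needed. However, the all-$\frac12$ vector satisfies every cut constraint. This is the five-set obstruction of Schrijver [12]. We shall see that the matroidal explanation extends much further.

Let $S$ and $T$ be the sets of sources and sinks. A component that is both is listed once in each, so that $S\cap T=\emptyset$. The *pattern* of $D$ is the bipartite graph with color classes $S$ and $T$ in which $st$ is an edge if $s$ reaches $t$ in $D$. Patterns are exactly the bipartite graphs with distinguished color classes and no isolated vertex. We use two parameters of a pattern:

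- $\beta$ is the largest integer such that some $\beta$ sources and $\beta$ sinks span no edge;
- $\nu$ is the maximum number of disjoint nonadjacent pairs in $S\times T$.

Thus $\beta\le\nu\le\min\{|S|,|T|\}$, and $D$ is source–sink connected if and only if $\beta=0$. The first parameter can be much smaller than the second. For example, non-incidence between the points and lines of a projective plane has $\beta=1$ and $\nu=|S|$.

Our main result is the following.

**Theorem 1.** *The shortest strong connector problem can be solved deterministically in $n^{O(\beta+1)}$ time. It reduces to $n^{O(\beta+1)}$ instances of weighted linear matroid intersection or of the shortest bibranching problem, and hence of valuated matroid intersection.*

To our knowledge, no polynomial algorithm was known even for two sources and arbitrarily many sinks.

The condition that $\beta$ be bounded cannot be weakened. Call a class of patterns *hereditary* if it contains every pattern that is an induced subgraph of one of its members.

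**Theorem 2.** *Let $\mathcal P$ be a hereditary class of patterns, and restrict the shortest strong connector problem to digraphs whose pattern lies in $\mathcal P$. If $\beta$ is bounded on $\mathcal P$, the problem is solvable in strongly polynomial time. Otherwise it is NP-hard, even for unit weights.*

So, unless P = NP, valuated matroid intersection accounts for every tractable hereditary class of patterns.

For the larger parameter $\nu$, randomization removes the parameter from the exponent of $n$.

**Theorem 3.** *If all weights are integers in $\{0,\dots,W\}$, where $W\ge1$, a randomized algorithm finds a shortest strong connector with probability at least $2/3$ in $(\nu+1)^{O(\nu)}(nW)^{O(1)}$ time. For arbitrary nonnegative weights and $0<\varepsilon\le1$, a $(1+\varepsilon)$-approximate solution can be found with the same probability in $(\nu+1)^{O(\nu)}(n/\varepsilon)^{O(1)}$ time.*

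The closest earlier results require both $S$ and $T$ to be small. The Steiner network algorithm of Feldman and Ruhl [4] gives polynomial time for fixed $|S|+|T|$. Klinkby, Misra and Saurabh [8] proved fixed-parameter tractability in a bound on the number of added links. Koana and Kumabe [9] recently obtained single-exponential algorithms and a polynomial kernel for that parameter. Unless $D$ is already strongly connected, every solution has at least $\max\{|S|,|T|\}$ links. That parameter is therefore large even for arborescences, where $\beta=\nu=0$.

The main new tool is a linear-algebraic certificate of strong connectivity. If there are $k$ sources, then after $2k-2$ arcs and their coefficients are guessed, strong connectivity can be enforced by two matroids. If sources and sinks are both numerous, we instead guess $O(\beta+1)$ arcs that leave a bibranching problem.

Section 2 collects known results and restricts the problem to the sources and sinks. Theorems 1, 2 and 3 are proved in Sections 3, 4 and 5, respectively. Section 6 contains remarks and open questions.

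## 2 Preliminaries

### 2.1 Digraphs and matroids

We write $uv$ for an arc with tail $u$ and head $v$. Paths and cycles are directed, and every vertex reaches itself. We assume that there are no loops or parallel links, so $|E|\le n^2$.

A *branching* is an arc set with no cycle that enters each vertex at most once. Its *roots* are the vertices that it does not enter. A *cobranching* and its roots are defined in the same way with all arcs reversed. The unit vector of an element $v$ is denoted by $\chi_v$.

We use the following results.

**Theorem 4** ([5, 7, 15]). *A minimum-weight common independent set of prescribed size in two matroids can be found with polynomially many independence tests and arithmetic operations. For nonnegative weights, a shortest bibranching can be found in strongly polynomial time. Both problems reduce in polynomial time to valuated matroid intersection.*

We also need a consequence of Tutte's directed matrix-tree theorem [16]. Consider a strongly connected digraph with positive arc weights $c$. If one vertex $u$ is omitted, the remaining Laplacian rows $\sum_{v}c(uv)(\chi_u-\chi_v)$ are linearly independent.

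### 2.2 Restriction to sources and sinks

Reductions to the sources and sinks are familiar in this subject (cf. [8, 11]). We prove the version that we need.

Put $N=S\cup T$, so $|N|\le 2n$. For each member of $N$, add to $D$ a new vertex, joined in both directions to one vertex of the component that it represents. We identify $N$ with these new vertices.

For $u,v\in V\cup N$, let $d(uv)$ be the distance from $u$ to $v$ when the links have lengths $w$ and all other arcs have length zero. Let $K$ be the set of all arcs between distinct vertices of $N$. Let $Z\subseteq K$ consist of the edges of the pattern, directed from $S$ to $T$. Then $d$ vanishes on $Z$. Consider the problem

$$\text{(SC)}\qquad \text{minimize } d(H)\quad\text{subject to } H\subseteq K,\ (N,H)\text{ is strongly connected}.$$

For each sink $t$, fix a source $\sigma(t)$ with $\sigma(t)t\in Z$. Put $\sigma(s)=s$ for $s\in S$.

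**Lemma 5.** *The optimal value of* (SC) *is the weight of a shortest strong connector. Every feasible $H$ yields in polynomial time a strong connector of weight at most $d(H)$. Moreover,* (SC) *has an optimal solution in which exactly one arc leaves each sink.*

*Proof.* Given $H$, replace its arcs by shortest paths and take the links on these paths. Without using links, every vertex reaches $T$ and is reached from $S$. Hence these links form a strong connector.

For the converse we use the following *shift*. Let $H$ be a strongly connected arc set, and let $u\ne u'$ be vertices with $d(u'u)=0$. Keep the first arc of some path from $u$ to $u'$, and replace every other arc $uv$ leaving $u$ by $u'v$, discarding loops. Since $u$ still reaches $u'$, strong connectivity is preserved. By the triangle inequality, $d(H)$ does not increase. Symmetrically, if $d(uu')=0$, all but one of the arcs entering $u$ can be moved to $u'$.

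Start with a shortest strong connector together with all arcs that are not links. For a vertex $u\in V$, shift its leaving arcs to a source and then its entering arcs to a sink. Now $u$ is incident only with two arcs $vu$ and $uv'$. Delete $u$, and add $vv'$ if $v\ne v'$. Doing this for every $u\in V$ gives a feasible solution of (SC) of no greater weight.

Finally, shift the arcs leaving each sink $t$ to $\sigma(t)$. This creates only arcs leaving sources, which proves the last assertion. ∎

## 3 Reduction of shortest strong connectors to matroid intersection

### 3.1 A matroidal certificate for few sources

Let $k=|S|$ and fix $r\in S$. For $C\subseteq K$, call a vector $c\in\mathbf Q^C$ *balanced* if
$$\sum_{uv\in C}c(uv)\,(\chi_{\sigma(u)}-\chi_{\sigma(v)})=0.$$
For a balanced $c$ and a source $s$, define $\lambda_s\in\mathbf Q^N$ by
$$\lambda_s=\sum_{uv\in C:\ \sigma(u)=s}c(uv)\,\chi_v\;-\sum_{uv\in C:\ \sigma(v)=s}c(uv)\,\chi_v. \tag{1}$$
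The coordinates of each $\lambda_s$ sum to zero because $c$ is balanced. It is also immediate that
$$\sum_{s\in S}\lambda_s=0. \tag{2}$$

A triple $(B,C,c)$ with $B,C\subseteq K$ and $c\in\mathbf Q^C$ balanced is a *certificate* if it satisfies the following conditions.

**(C1)** $B$ has exactly one arc leaving each sink and no arc leaving a source.

**(C2)** The vectors $\chi_u-\chi_v$ $(uv\in B)$ and $\lambda_s$ $(s\in S\setminus\{r\})$ together are linearly independent.

For fixed $C$ and $c$, these are two matroid conditions on $B$.

**Lemma 6.** *If $(B,C,c)$ is a certificate, then $(N,B\cup C\cup Z)$ is strongly connected.*

*Proof.* Suppose that no arc of $B\cup C\cup Z$ leaves a nonempty proper subset $U$ of $N$. Then $\sigma(v)\in U$ implies $v\in U$. In particular, $U\cap S\ne S$.

Consider the vectors $\chi_u-\chi_v$ for $uv\in B$ with $u\in U$, together with the vectors $\lambda_s$ for $s\in U\cap S$. By (C1), there are $|U|$ of them. By (2), any $k-1$ of the vectors $\lambda_s$ span the same space, so (C2) holds for every choice of $r$. Choosing $r\notin U$ shows that our $|U|$ vectors are independent.

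All of them are supported in $U$. This is clear for the arcs of $B$. If $\chi_v$ occurs in (1) for some $s\in U$, there are two possibilities. If $\sigma(v)=s$, then $v\in U$. If $uv\in C$ and $\sigma(u)=s$, then $u\in U$, and again $v\in U$.

Each of the vectors has coordinate sum zero. They therefore lie in a space of dimension $|U|-1$, a contradiction. ∎

**Lemma 7.** *Let $H$ be feasible for* (SC), *with exactly one arc leaving each sink, and let $B$ be the set of these arcs. Then there is a certificate $(B,C,c)$ such that $C\subseteq H$, $|C|\le 2k-2$, and $c$ is an integer vector with entries of absolute value at most $k^2$.*

*Proof.* The set $B$ has no cycle, since no arc of $H$ would leave such a cycle. Thus $B$ is a cobranching with root set $S$. Let $\rho(v)$ be the source reached from $v$ along $B$, and extend $\rho$ to the linear map $\mathbf Q^N\to\mathbf Q^S$ with $\chi_v\mapsto\chi_{\rho(v)}$. The vectors $\chi_u-\chi_v$ $(uv\in B)$ form a basis of the kernel of $\rho$.

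For a balanced $c\in\mathbf Q^H$, let $\Delta(c)$ be the determinant of the matrix with rows $\rho(\lambda_s)$, $s\neq r$, with column $r$ deleted. These rows have coordinate sum zero before the deletion, so (C2) is equivalent to $\Delta(c)\ne0$.

We first show that $\Delta$ is not identically zero. Since $H$ is strongly connected, it carries a circulation $c$ that is positive on every arc. This vector is balanced. By flow conservation at each vertex of $\sigma^{-1}(s)$, the second sum in (1) equals $\sum_{uv\in H:\,\sigma(u)=s}c(uv)\chi_u$. Hence
$$\lambda_s=\sum_{uv\in H:\ \sigma(u)=s}c(uv)\,(\chi_v-\chi_u).$$
The terms in which $u$ is a sink lie in the kernel of $\rho$. Therefore
$$\rho(\lambda_s)=\sum_{v:\ sv\in H}c(sv)\,(\chi_{\rho(v)}-\chi_s).$$
Up to sign, these are the Laplacian rows of the digraph on $S$ that has an arc from $s$ to $\rho(v)$ for each $sv\in H$. That digraph is strongly connected, because $\rho(v)$ is the next source on any path of $H$ that uses $sv$ and continues to a source. By the matrix-tree theorem, $\Delta(c)\ne0$.

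Next we reduce the support. The balanced vectors are the circulations, with arbitrary signs, of the connected multigraph on $S$ that has an arc $\sigma(u)\sigma(v)$ for each $uv\in H$. Fix a spanning tree of this multigraph. Its fundamental circuits, as $\{0,\pm1\}$-vectors, form a basis of the space of balanced vectors.

In the corresponding coordinates, $\Delta$ is a nonzero polynomial of degree at most $k-1$. Choose one of its monomials, and set all variables outside that monomial to zero. The result is a nonzero polynomial of degree at most $k-1$ in at most $k-1$ variables. It is nonzero at some point with coordinates in $\{0,\dots,k-1\}$.

The resulting vector $c$ is supported on the $k-1$ tree arcs and at most $k-1$ further arcs. Its entries are integers of absolute value at most $(k-1)^2$. Let $C$ be its support. ∎

**Proposition 8.** *Problem* (SC) *reduces to $n^{O(k)}$ instances of weighted linear matroid intersection.*

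*Proof.* Enumerate the $n^{O(k)}$ pairs $(C,c)$ with $c$ balanced that satisfy the bounds of Lemma 7. Discard a pair if the vectors $\lambda_s$ $(s\ne r)$ are dependent.

Define two matroids on the arcs leaving sinks. The first is the partition matroid that allows one arc for each tail. The second is represented by the vectors $\chi_u-\chi_v$ modulo the span of the $\lambda_s$. Their common independent sets of size $|T|$ are exactly the sets $B$ for which $(B,C,c)$ is a certificate. If there is such a set, find one minimizing $d(B\setminus C)$.

Return the cheapest of the sets $B\cup C\cup Z$ obtained. It is feasible by Lemma 6, and optimal by Lemmas 5 and 7. ∎

### 3.2 Reduction to bibranchings

In this subsection we consider (SC) for any weight vector $d\in\mathbf R_+^K$ with the following property. The triangle inequality is not assumed.

**(B)** There is a partition $N=S^\circ\cup T^\circ\cup Q$, with $S^\circ$ and $T^\circ$ nonempty, such that $d$ vanishes on all arcs from $S^\circ$ to $T^\circ$.

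Every feasible solution contains a cobranching $I$ with root set $S^\circ$ and a branching $O$ with root set $T^\circ$. Conversely, any such $I$ and $O$, together with all arcs from $S^\circ$ to $T^\circ$, form a feasible solution. Under (B), problem (SC) is therefore equivalent to
$$\text{minimize } d(I\cup O)\ \text{ over all such pairs }(I,O). \tag{3}$$

Put $N_1=T^\circ\cup Q$ and $N_2=S^\circ\cup Q$. The arcs of $I$ have their tails in $N_1$, and the arcs of $O$ have their heads in $N_2$. Call an arc of $I\cap O$ *exceptional* if it has an end in $Q$. Only one arc of $I$ leaves a vertex of $Q$, and only one arc of $O$ enters it, so there are at most $2|Q|$ exceptional arcs. All other arcs of $I\cap O$ go from $T^\circ$ to $S^\circ$.

**Proposition 9.** *Given a partition as in* (B), *problem* (SC) *reduces to $n^{O(|Q|)}$ instances of the shortest bibranching problem.*

*Proof.* Enumerate the sets $C\subseteq K$ with $|C|\le 2|Q|$. For each, construct a digraph on $L\cup R$, where
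$$L=\{v^1\mid v\in N_1\}\cup\{t^*\},\qquad R=\{v^2\mid v\in N_2\}\cup\{s^*\}.$$
We use the conventions $v^1=s^*$ for $v\in S^\circ$ and $v^2=t^*$ for $v\in T^\circ$. The digraph has the arc $t^*s^*$ of weight zero, and the following copies of arcs of $K$:

1. $u^1v^1$ for each $uv\in K$ with $u\in N_1$;
2. $u^2v^2$ for each $uv\in K$ with $v\in N_2$;
3. $u^1v^2$ for each $uv\in K$ with $u\in T^\circ$ and $v\in S^\circ$.

A copy of $uv$ has weight zero if $uv\in C$, and weight $d(uv)$ otherwise.

Consider an $L$-$R$ bibranching. No arc enters $t^*$. Hence, for $u\in N_1$, a path from $u^1$ to its first vertex in $R$ is a copy of a path from $u$ to $S^\circ$. Symmetrically, the original arcs contain a path from $T^\circ$ to each vertex of $N_2$. They thus contain a pair $(I,O)$, and $d(I\cup O)$ is at most $d(C)$ plus the weight of the bibranching.

Conversely, let $(I,O)$ be optimal for (3), and let $C$ be its set of exceptional arcs. Take $t^*s^*$, the third copies of the arcs of $(I\cap O)\setminus C$, the first copies of the other arcs of $I$, and the second copies of the other arcs of $O$. This is a bibranching of weight $d(I\cup O)-d(C)$. So the best solution obtained over all $C$ is optimal. ∎

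### 3.3 Many sources and many sinks

Put $p=\beta+1$. Then $Z$ contains an arc from any set of $p$ sources to any set of $p$ sinks.

**Lemma 10.** *Suppose that $|S|,|T|\ge5p$, and let $H\supseteq Z$ be feasible for* (SC). *Then there are a set $F\subseteq H$ with $|F|\le24p$ and a vertex $h$ such that, in $(N,Z\cup F)$, at least $p$ sinks reach $h$ and $h$ reaches at least $p$ sources.*

*Proof.* We first find a vertex $h^+$ and a set $F^+\subseteq H$ of at most $10p$ arcs such that $h^+$ reaches $p$ sources in $Z\cup F^+$.

Fix a spanning arborescence $O\subseteq H$. We grow a vertex set $U$, initially empty, and form disjoint sink–source pairs in it. Each component of the induced forest $O[U]$ has a top vertex, which reaches the whole component. Call a component *active* if it contains an unpaired source and does not contain the root of $O$. Repeat the following until $U$ contains $5p$ sources.

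- If there is an active component, add the parent of its top vertex to $U$. If this parent is a sink, pair it with an unpaired source of the component.
- Otherwise, add any source outside $U$.

At most one component is active at any time, and every sink in $U$ is paired. Hence $|U|\le10p$ at the end. Let $F^+$ be the arc set of $O[U]$. In every pair, the sink reaches the source along $F^+$.

If some component contains $p$ sources, let $h^+$ be its top vertex. Otherwise fewer than $2p$ sources are unpaired, because they lie in at most two components. We then have more than $3p$ pairs $(t_i,s_i)$. Let $J_i$ be the set of indices $j$ such that $t_i$ reaches $t_j$ in $Z\cup F^+$. Note that $i\in J_i$, and that $j\in J_i$ implies $J_j\subseteq J_i$.

Suppose that $|J_i|<p$ for all $i$. Then some union $J$ of these sets satisfies $p\le|J|<2p$, and at least $p$ indices lie outside $J$. Hence $s_it_j\in Z$ for some $i\in J$ and $j\notin J$. This gives $j\in J_i\subseteq J$, a contradiction. So $|J_i|\ge p$ for some $i$, and we take $h^+=t_i$.

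Symmetrically, there are a vertex $h^-$ and a set $F^-\subseteq H$ of at most $10p$ arcs such that $p$ sinks reach $h^-$ in $Z\cup F^-$.

Let $v_0,\dots,v_l$ be a path from $h^-$ to $h^+$ in $H$ with the fewest arcs. No vertex of it has both $p$ sources before it and $p$ sinks after it, since an arc of $Z$ would then shorten the path. Let $h=v_j$ be the first vertex with $p$ sources before it, or $h=v_l$ if there is none. At most $p$ sources precede $h$, and fewer than $p$ sinks follow it.

Let $F$ consist of $F^+$, $F^-$, and the arcs of the path within $2p$ steps of $h$. Going back from $h$ for at most $2p$ steps, we meet either $h^-$ or $p$ sinks. Going forward, we meet either $h^+$ or $p$ sources. ∎

*Proof of Theorem 1.* By Lemma 5 it suffices to solve (SC). We compute $p=\beta+1$ by enumeration in $n^{O(p)}$ time. If $|S|<5p$, apply Proposition 8. If $|T|<5p$, do the same after reversing all arcs and links.

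Otherwise, enumerate all $h\in N$ and all $F\subseteq K$ with $|F|\le24p$ that have the reachability property of Lemma 10. In $(N,Z\cup F)$, let $S^\circ$ be the set of sources that reach $h$, and let $T^\circ$ be the set of sinks reached from $h$.

The sources outside $S^\circ$ have no arc of $Z$ to the $p$ sinks that reach $h$, so there are fewer than $p$ of them. Likewise $|T\setminus T^\circ|<p$. Thus $S^\circ$ and $T^\circ$ are nonempty, and $Q=N\setminus(S^\circ\cup T^\circ)$ has fewer than $2p$ vertices.

Obtain $d'$ from $d$ by assigning weight zero to $F$ and to all arcs from $S^\circ$ to $T^\circ$. By Proposition 9, find an optimal solution $H'$ for $d'$. Delete from $H'$ the arcs from $S^\circ$ to $T^\circ$, and add $Z\cup F$. Each deleted arc is replaced by a walk through $h$, so the result is feasible. Its $d$-weight is at most $d'(H')+d(F)$.

Let $H\supseteq Z$ be optimal for $d$. For the choice $F\subseteq H$ given by Lemma 10,
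$$d'(H')+d(F)\le d'(H)+d(F)\le d(H).$$
Hence the best solution found is optimal. The running time and the last assertion follow from Theorem 4. ∎

## 4 Hardness of the remaining classes

We use three families of patterns. The first consists of the *perfect matchings*. A *pair of stars* consists of a sink $t^*$ joined to one or more sources, and a further source $s^*$ joined to one or more further sinks. A *double star* is a pair of stars together with the edge $s^*t^*$.

**Lemma 11.** *A hereditary class of patterns on which $\beta$ is unbounded contains all perfect matchings, all pairs of stars, or all double stars.*

*Proof.* Given $j$, take a member of the class with sets $X\subseteq S$ and $Y\subseteq T$ of size $j^2$ that span no edge. Choose a minimal set of sinks whose neighborhoods cover $X$.

If this set has at least $j$ members, then these sinks and their private neighbors in $X$ induce a matching of size at least $j$. Otherwise some sink $t^*$ has $j$ neighbors in $X$, and necessarily $t^*\notin Y$. Symmetrically, there is an induced matching of size $j$ or a source $s^*\notin X$ with $j$ neighbors in $Y$.

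We thus obtain an induced matching of size $j$, or an induced pair of stars or double star with $j$ leaves at each center. One of the three outcomes occurs for infinitely many $j$, and heredity completes the proof. ∎

**Proposition 12.** *For each of the three families, the shortest strong connector problem with unit weights is NP-hard.*

*Proof.* For perfect matchings we use the standard reduction from the Hamiltonian cycle problem (cf. [3]). Given a digraph $G$, take an arc $s_vt_v$ for each vertex $v$ and a link $t_us_v$ for each arc $uv$. Strong connectors with $|V(G)|$ links correspond to Hamiltonian cycles of $G$.

For the other two families we reduce from satisfiability. Take a CNF formula with $m\ge1$ variables. By adding tautological clauses, we may assume that every literal occurs.

The sources are $s^*$ and one vertex for each clause. The sinks are $t^*$, vertices $v_0,\dots,v_m$, and one vertex for each occurrence of a literal in a clause. The set $A$ has an arc from each clause to $t^*$, and an arc from $s^*$ to each sink other than $t^*$. For a double star, it also has the arc $s^*t^*$. The links are:

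- $t^*v_0$ and $v_ms^*$;
- for each of the two literals of the $i$th variable, a path from $v_{i-1}$ to $v_i$ through all occurrences of that literal;
- a link from each occurrence to its clause.

A strong connector needs a link leaving each sink. We claim that $|T|$ links suffice if and only if the formula is satisfiable.

Given a satisfying assignment, take $t^*v_0$, $v_ms^*$, the paths of the false literals, and the links from the true occurrences to their clauses. These are $|T|$ links. Now $t^*$ reaches $s^*$, and every vertex reaches $t^*$ or $s^*$. Every clause is entered from an occurrence, so $s^*$ reaches every vertex.

Conversely, a strong connector with $|T|$ links leaves each sink exactly once. Take a path from $t^*$ to $s^*$. It contains no clause vertex, because such a vertex leads only to $t^*$. Hence it follows one literal path for each variable. Declare these literals false. Each clause is entered by a link from one of its occurrences. That occurrence has no second leaving link, so it is not on the path, and its literal is true. ∎

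Theorem 2 follows from Theorem 1, Lemma 11 and Proposition 12.

## 5 A fixed-parameter algorithm

To prove Theorem 3, we replace the enumeration of arcs in Propositions 8 and 9 by a summation of determinants. Encoding weights as exponents in a randomized determinant is a standard method for linear matroids [1]. Gutin, Wahlström and Yeo [6] used an algebraic algorithm of this kind for the rural postman problem with few components. The additional point here is that the guessed arcs interact sparsely enough to be summed out.

### 5.1 Sums of bordered determinants

**Lemma 13.** *Let $J_1,\dots,J_m\subseteq K$, and let $g_i:J_i\to\mathbf Q$. For $a=(a_1,\dots,a_m)\in J_1\times\dots\times J_m$, consider a square rational matrix*
$$M(a)=\begin{pmatrix}M_0&P(a)\\ P'(a)&P''(a)\end{pmatrix},$$
*where $M_0$ is a fixed square matrix of order $O(n)$ and $P''(a)$ has order $b$. Suppose that*

- *each of the last $b$ rows, and each column of $P(a)$, depends on at most one $a_i$;*
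- *for each $i$, at most one column of $P(a)$ depends on $a_i$.*

*Then $\sum_a\det M(a)\prod_i g_i(a_i)$ can be computed in time $b!$ times a polynomial in the input size.*

*Proof.* Suppose first that $M_0$ is nonsingular. Then
$$\det M(a)=\det M_0\cdot\det\bigl(P''(a)-P'(a)M_0^{-1}P(a)\bigr).$$
Expand the last determinant into $b!$ products, and fix one of them. It has one factor from each column.

If the corresponding column of $P$ is constant, the factor depends on at most one $a_j$. If that column depends on $a_i$, the factor depends on $a_i$ and at most one other $a_j$. When there is such a $j$, draw an edge $ij$ and charge it to $i$.

Each index is charged at most once. Every component of the resulting multigraph is therefore a tree with at most one extra edge. The sum over $a$ factors over the components. In each component, enumerate the value of one index on the circuit, if there is a circuit, and sum out the other indices from the leaves inward. This takes polynomial time.

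If $M_0$ is singular, add $\xi$ to its diagonal entries. The required sum becomes a polynomial of degree $O(n)$ in $\xi$. Interpolate it from small integer values of $\xi$ for which the modified block is nonsingular, and set $\xi=0$. All numbers in these computations have polynomial length. ∎

### 5.2 Polynomials for strong connectors

Assume that the weights are integers at most $W$, so that $d\le nW$. Let $\mathrm{opt}$ be the optimal value of (SC). We consider integer polynomials in an indeterminate $z$ and some auxiliary indeterminates. Such a polynomial is *sound* if all its monomials have degree at least $\mathrm{opt}$ in $z$. It is *tight* if it is sound and some monomial has degree exactly $\mathrm{opt}$ in $z$.

**Proposition 14.** *One can list $(\nu+1)^{O(\nu)}$ sound polynomials, at least one of which is tight. Each has degree $O(n^2W)$ in $z$ and total degree $O(n)$ in the other indeterminates. Each can be evaluated at an integer point in time $(\nu+1)^{O(\nu)}$ times a polynomial in $n$, $W$ and the length of the point.*

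*Proof.* By Kőnig's theorem, we can find a set $Q\subseteq N$ of size $\nu$ that meets every nonadjacent source–sink pair. All our polynomials have the form
$$\Phi=\sum_{a\in J_1\times\dots\times J_m}\det M(a)\ \prod_{i=1}^m y_{i,a_i}\,z^{d(a_i)}, \tag{4}$$
where the $y_{i,a_i}$ are indeterminates that do not occur in $M(a)$. Terms belonging to different $a$ therefore cannot cancel. Write $a_i=u_iv_i$ and $C=\{a_1,\dots,a_m\}$. The degree bounds will be clear from the construction.

**Case 1 ($S\subseteq Q$ or $T\subseteq Q$).** By symmetry assume $S\subseteq Q$, so that $k=|S|\le\nu$.

Choose $m\le2k-2$. For each $i\le m$, choose sources $s_i,s_i'$ and an integer $c_i$ with $|c_i|\le k^2$, subject to
$$\sum_i c_i(\chi_{s_i}-\chi_{s_i'})=0.$$
Also choose a set $\Lambda\subseteq\{1,\dots,m\}$. There are $(k+1)^{O(k)}$ choices in all, and each defines one polynomial.

Let $J_i$ consist of the arcs $uv$ with $\sigma(u)=s_i$ and $\sigma(v)=s_i'$ such that $u$ is a sink if $i\in\Lambda$ and a source otherwise. Every $a$ defines a balanced vector $c$ on $C$, obtained by assigning $c_i$ to $a_i$ and adding the values on repeated arcs. For this vector,
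$$\lambda_s=\sum_{i:\ s_i=s}c_i\chi_{v_i}-\sum_{i:\ s_i'=s}c_i\chi_{v_i}. \tag{5}$$

The columns of $M(a)$ are indexed by $(N\setminus\{r\})\cup\Lambda$. In the columns $N\setminus\{r\}$, its rows are the restrictions of
$$\sum_{v\ne t}x_{tv}z^{d(tv)}(\chi_t-\chi_v)\quad(t\in T),\qquad \lambda_s\quad(s\in S\setminus\{r\}),\qquad \chi_{u_i}-\chi_{v_i}\quad(i\in\Lambda),$$
where the $x_{tv}$ are indeterminates. The column $i\in\Lambda$ has a $1$ in the row of the sink $u_i$ and zeros elsewhere.

If two of the tails $u_i$ $(i\in\Lambda)$ coincide, the determinant is zero. Otherwise, expansion along the columns $\Lambda$ deletes the rows of these sinks. Expand the remaining rows of sinks by multilinearity. This gives one term for each set $B$ that satisfies (C1) and contains $a_i$ for all $i\in\Lambda$. Different sets $B$ give different monomials, and the coefficient is nonzero exactly when (C2) holds.

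The corresponding monomial of $\Phi$ has degree at least $d(B\cup C)$ in $z$, with equality if the $a_i$ are distinct. So $\Phi$ is sound by Lemma 6. By Lemmas 5 and 7, some choice gives a tight polynomial.

To evaluate $\Phi$, use (5) to write each row $\lambda_s$ as a sum of at most $m$ rows, each depending on one $a_i$. This gives at most $(2k)^k$ determinants. Lemma 13 applies to each of them, with $M_0$ the $T\times T$ block and $b\le3k$.

**Case 2 ($S^\circ=S\setminus Q$ and $T^\circ=T\setminus Q$ are nonempty).** Now (B) holds, and we use the notation of Section 3.2.

Choose $m\le2\nu$. For each $i\le m$, choose a vertex $q\in Q$, and let $J_i$ be either the set of arcs from $q$ to $N_2$ or the set of arcs from $T^\circ$ to $q$. There are $(\nu+1)^{O(\nu)}$ choices, and every possible exceptional arc lies in one of these sets.

We work in $\mathbf Q^{N_1}\oplus\mathbf Q^{N_2}$. Denote its unit column vectors by $e_v$ $(v\in N_1)$ and $f_v$ $(v\in N_2)$. Put $e_v=0$ for $v\in S^\circ$ and $f_v=0$ for $v\in T^\circ$. Let $M_0$ be the sum of the following rank-one matrices, each multiplied by its own indeterminate:

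1. $z^{d(uv)}\,e_u(e_u-e_v)^\top$ for $uv\in K$ with $u\in N_1$;
2. $z^{d(uv)}\,(f_v-f_u)f_v^\top$ for $uv\in K$ with $v\in N_2$;
3. $z^{d(uv)}\,e_uf_v^\top$ for $u\in T^\circ$ and $v\in S^\circ$;
4. $f_ve_u^\top$ for $u\in T^\circ$ and $v\in S^\circ$.

For each $a_i=uv$, give $P(a)$ the columns $e_u$ and $f_v-f_u$, and give $P'(a)$ the rows $(e_u-e_v)^\top$ and $f_v^\top$. Set $P''=0$. For either form of $J_i$, one of the two columns is constant. So Lemma 13 applies with $b\le4\nu$.

By the Cauchy–Binet formula, the monomials of $\det M(a)$ correspond to the selections of rank-one terms with two properties: their left vectors together with the columns of $P(a)$ form a basis, and their right vectors together with the rows of $P'(a)$ form a basis.

Consider such a selection. Let $I$ consist of $C$ and the selected arcs of kinds 1 and 3. The left vectors in $\mathbf Q^{N_1}$ show that exactly one arc of $I$ leaves each vertex of $N_1$. The independence of the right vectors $e_u-e_v$ shows that $C$ and the arcs of kind 1 contain no cycle. The arcs of kind 3 end in $S^\circ$, where no arc of $I$ starts. Hence $I$ is a cobranching with root set $S^\circ$.

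Symmetrically, $C$ and the selected arcs of kinds 2 and 3 form a branching $O$ with root set $T^\circ$. The corresponding monomial of $\Phi$ has degree at least $d(I\cup O)$ in $z$. By (3), $\Phi$ is sound.

Conversely, let $(I,O)$ be optimal for (3), and let $a$ list its exceptional arcs. Select kind 1 for $I\setminus O$ and kind 2 for $O\setminus I$. For each arc $uv$ of $(I\cap O)\setminus C$, select both kinds 3 and 4, and note that $e_v=f_u=0$ for such an arc. Including the border, the two families of vectors are
$$\{e_u\mid uv\in I\}\cup\{f_v-f_u\mid uv\in O\}\quad\text{and}\quad\{e_u-e_v\mid uv\in I\}\cup\{f_v\mid uv\in O\}.$$
Both are bases, and the monomial has degree $d(I\cup O)$ in $z$. So some choice gives a tight polynomial. ∎

*Proof of Theorem 3.* In each polynomial of Proposition 14, substitute independent random integers from a range of size $\Theta(n^4)$ for the auxiliary indeterminates. Then interpolate in $z$. The smallest exponent that occurs in any of the results is at least $\mathrm{opt}$. By the Schwartz–Zippel lemma [14], a suitable constant in the range makes it equal to $\mathrm{opt}$ with probability at least $1-1/(6n^2)$.

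To find a strong connector, examine the links in turn. Delete a link if the remaining instance is feasible and has the same optimal value. Deleting links does not change the pattern. With probability at least $2/3$, all of the at most $n^2+1$ computed values are correct. In that event the remaining links form a shortest strong connector.

For arbitrary weights, try every candidate for the largest weight $\omega$ of a link in an optimal solution, and delete all heavier links. The case of optimal value zero is trivial. Otherwise, round the weights down to multiples of $\varepsilon\omega/n^2$, and apply the exact algorithm with $W\le n^2/\varepsilon$. Rounding changes the weight of any link set by at most $\varepsilon\omega$, which is at most $\varepsilon\cdot\mathrm{opt}$ for the correct $\omega$. Return the best strong connector found. ∎

## 6 Concluding remarks

The source–sink connected digraphs form the first level, $\beta=0$, of a hierarchy of tractable cases. Unless P = NP, this hierarchy contains every tractable hereditary class of patterns. The cut relaxation is already fractional at $\beta=1$, whereas the matroidal approach of [15] extends to every level.

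Theorem 2 also rules out a natural weakening of Schrijver's condition. In a double star, one source reaches every sink and one sink is reached from every source, and yet the problem is NP-hard.

Two questions remain open. First, Theorem 3 does not give fixed-parameter tractability in $\beta$, because the proof of Theorem 1 enumerates the arcs of Lemma 10. Second, the exact algorithm of Theorem 3 is randomized and pseudo-polynomial in the weights. We do not know a deterministic exact algorithm with running time $f(|S|)\,n^{O(1)}$ for arbitrary weights.
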